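\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\gap}{gap}

\title{Log-domain chord methods for sparse convex quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Permenter's log-domain interior-point method reduces the centering parameter of a convex quadratic program with $m$ inequalities from $\mu_0$ to $\mu_f$ in $O(\sqrt m\log(\mu_0/\mu_f))$ Newton steps. We remove the factor $\sqrt m$ from the resulting running time, at every treewidth. Our method takes $O(\log(m\mu_0/\mu_f))$ iterations. With $n$ variables and treewidth $\tau$, an iteration takes $\tO((m+n)\tau^{\omega-1})$ expected operations, which is the cost of one Newton step by block elimination. The best earlier dependence on treewidth, even for linear programs, was $\tau^{(\omega+1)/2}$. A deterministic variant attains $\tau^{3/2}$.
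\end{abstract}

\section{Introduction}
We study the cost of interior-point methods (IPMs) for the convex quadratic program (QP)
\begin{equation}\label{qp}
\text{minimize }\ \tfrac12x^TWx+c^Tx\qquad\text{subject to }\ Ax+b\ge0,
\end{equation}
with $A\in\R^{m\times n}$ and symmetric $W\succeq0$. The slacks and multipliers that satisfy its linear optimality equations form the affine set
\[
\cS:=\{(s,\lambda): s=Ax+b,\ A^T\lambda=Wx+c\text{ for some }x\in\R^n\}.
\]
For $\mu>0$, the \emph{$\mu$-center} is the positive pair in $\cS$ with $s_i\lambda_i=\mu$ for all $i$. It exists and is unique under the following standing assumption.

\begin{ass}\label{ass}
The matrix $A^TA+W$ is positive definite and $\cS$ contains a positive pair.
\end{ass}

\noindent This is equivalent to Assumption~1 of~\cite{P}, which asks for a strictly feasible $x$ and bounded sublevel sets in place of a positive pair. Those conditions yield the centers, which are positive pairs. Conversely, a recession direction $u$ of a sublevel set has $Au\ge0$, $Wu=0$ and $\lambda^TAu=c^Tu\le0$, so $\lambda>0$ forces $u=0$.

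To measure sparsity, join two variables by an edge if they share a nonzero entry of $W$ or occur in a common row of $A$. We are given a tree decomposition of this graph with at most $n$ bags, each of size at most $\tau$. A single bag, with $\tau=n$, is always valid. We count exact real operations, including square roots, $\exp$ and $\log$. The constant $\omega\in(2,3]$ is such that $k\times k$ matrices can be multiplied, and hence inverted, in $O(k^\omega)$ operations; one may take $\omega=2.372$~\cite{ADV}. The notation $\tO$ hides powers of $\log(m+n)$. Scalar functions act elementwise on vectors, $\circ$ is the elementwise product, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Log-domain chord methods}
Permenter~\cite{P} writes the $\mu$-center as $\sqrt\mu(e^{-v},e^v)$ with $v=\hat v(\mu)$ and applies Newton's method to
\begin{equation}\label{eq:log}
\sqrt\mu\,(e^{-v},e^{v})\in\cS .
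\end{equation}
His main theorem~\cite[Theorem 3.1]{P} starts at $\hat v(\mu_0)$ and, for fixed $\epsilon$, reaches a point with $\|v-\hat v(\mu)\|\le\epsilon$ and $\mu\le\mu_f$ in $O(\sqrt m\log(\mu_0/\mu_f))$ Newton steps. By block elimination, a step costs $\tO((m+n)\tau^{\omega-1})$.

We use the \emph{chord method}, that is, Newton's method with a frozen Jacobian. An iteration has three parts.
\begin{itemize}
\item Factor the Newton matrix at the current point.
\item Run the chord method one coordinate at a time, making $\tO(m)$ coordinate changes.
\item Move halfway from the current point to the average of this run.
\end{itemize}
One iteration reduces the centering parameter by a constant factor. Each coordinate change can be found and carried out in $\tO(\tau)$ amortized operations, so the factorization dominates the cost.

\subsection{Prior work}
Bounds of order $\sqrt m$ on the number of Newton steps for QP are classical~\cite{MA}. Much later work lowers the average cost of these steps. For linear programs (LPs) of treewidth $\tau$, Dong, Lee and Ye~\cite{DLY} obtain $\tO(m\tau^2)$ operations per digit of accuracy. Gu and Song~\cite[Theorem 1.7]{GS} improve this to $\tO(m\tau^{(\omega+1)/2})$, the best bound we know of in these parameters. Gu, Song and Zhang~\cite{GSZ} carry the approach over to structured QPs. All three methods are randomized and take short steps. We borrow from~\cite{DLY} the idea of finding large changes by sketching over a tree of coordinates and over dyadic time windows.

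For dense LPs, the line of work begun in~\cite{CLS} recently reached $m^{\omega+o(1)}$ operations per digit, whatever the value of $\omega$, in a paper of Jiang, Kyng and Z\"ocklein~\cite{JKZ}. Their method is the closest to ours. They write a long step as a fixed-point equation using the Chen--Harker--Kanzow--Smale smoothing function. They exploit its cocoercivity and an $\ell_1$ bound on its solution, and they update large coordinates more often than small ones. We use all of these ingredients, and Lemma~\ref{lem:chord} is the QP form of their reformulation. They solve the equation accurately, with $\tO(m^2)$ random coordinate steps and an explicit $m\times m$ matrix, which is too expensive for a sparse problem. The new point here is that a crude averaged solution suffices, and that a deterministic rule finds one with $\tO(m)$ coordinate changes.

Our count of large coordinates resembles the energy-increment argument of~\cite{CKMST}. We also use hierarchical matrices~\cite{Hack}, selected inversion~\cite{ET}, and a perturbation of the kind found in infeasible IPMs~\cite{KMM}.

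\subsection{Outline of contributions}
Section~\ref{sec:chord} analyzes the coordinate chord method. Section~\ref{sec:sparse} implements it in $\tO((m+n)\tau^{\omega-1})$ expected operations, or deterministically in $\tO((m+n)\tau^{3/2})$ when $\omega\le5/2$. Section~\ref{sec:alg} proves the main result, Theorem~\ref{thm:main}: the output of~\cite[Theorem 3.1]{P} is reached in $O(\log(m\mu_0/\mu_f))$ such iterations. The theorem also covers uncentered starting points, for which~\cite[Theorem 3.2]{P} gives termination without a rate. Section~\ref{sec:compare} compares the bounds.

\section{The chord method}\label{sec:chord}
For pairs $y=(s,\lambda)$ and $y'=(s',\lambda')$, let
\[
\gap(y):=\langle s,\lambda\rangle,\qquad [y,y']:=\langle s,\lambda'\rangle+\langle s',\lambda\rangle,
\]
so that $\gap(y+y')=\gap(y)+[y,y']+\gap(y')$. If $y,y'\in\cS$, then $\gap(y-y')=(x-x')^TW(x-x')\ge0$. Hence $\gap$ is convex on $\cS$, and
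\begin{equation}\label{eq:mono}
[y,y']\le\gap(y)+\gap(y')\qquad\text{for all }y,y'\in\cS.
\end{equation}

Fix $v\in\R^m$ and $\mu>0$ in this section and the next, and put $u:=\hat v(\mu)-v$. The \emph{divergence} of~\cite{P} is
\[
h=h_\mu(v):=\sum_{i=1}^m h_i,\qquad h_i:=2\cosh u_i-2\ge u_i^2.
\]
The \emph{scaled form} of a pair $(s,\lambda)$ is $\mu^{-1/2}(e^v\circ s,\,e^{-v}\circ\lambda)$. Let $B:=\operatorname{diag}(e^v)A$, $\tilde b:=e^v\circ b/\sqrt\mu$ and $\tilde c:=c/\sqrt\mu$. The Newton matrix is $H:=B^TB+W\succ0$. We also set
\[
R:=I-2BH^{-1}B^T,\qquad q:=BH^{-1}(B^T\tilde b+\tilde c)-\tilde b,\qquad \phi(z):=\sqrt{\ones+z\circ z}.
\]

\begin{defn}
The \emph{chord direction} at $z\in\R^m$ is $d(z):=R\phi(z)+q-z$.
\end{defn}

\begin{lem}\label{lem:chord}
Let $\hat z:=\sinh u$. For every $z\in\R^m$, the direction $d=d(z)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
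\item The pair with scaled form $(\phi(z)-z-d,\ \phi(z)+z+d)$ lies in $\cS$. Its gap is $\mu(m-2\langle d,z\rangle-\|d\|^2)$.
\item $\|d\|^2\le2\langle d,\hat z-z\rangle$. In particular, $\|d\|\le2\|\hat z-z\|$.
\end{enumerate}
\end{lem}
\begin{proof}
A pair with scaled form $(\xi-\eta,\xi+\eta)$ lies in $\cS$ exactly when some $\tilde x$ satisfies
\[
\xi-\eta=B\tilde x+\tilde b,\qquad B^T(\xi+\eta)=W\tilde x+\tilde c.
\]
Given the first equation, the second is equivalent to $H\tilde x=2B^T\xi-B^T\tilde b-\tilde c$. Membership is therefore equivalent to $\eta=R\xi+q$. Taking $\xi=\phi(z)$ and $\eta=z+d$ gives (a), since the gap is $\mu(\|\xi\|^2-\|\eta\|^2)$.

The center has scaled form $(e^{-u},e^u)$, so $\hat z=R\phi(\hat z)+q$ and $z+d-\hat z=R(\phi(z)-\phi(\hat z))$. We have $\|R\|\le1$ because $0\preceq BH^{-1}B^T\preceq I$, and $\phi$ is $1$-Lipschitz. Thus $\|z+d-\hat z\|^2\le\|z-\hat z\|^2$, which expands to (b).
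\end{proof}

Since $\phi(z)\pm z=e^{\pm\operatorname{arsinh}z}$, part (a) says that $d(z)$ is the Newton direction for~\eqref{eq:log} at $v+\operatorname{arsinh}z$ with the Jacobian frozen at $v$. In particular, $d(0)$ is the Newton direction $d(v,\mu)$ of~\cite{P}. We will not solve $d(z)=0$. The following weaker object is enough.

\begin{defn}[Chord point]\label{def:point}
A \emph{chord point} for $(\cS,v,\mu,\bar h)$ is a pair $\bar y\in\cS$ with scaled form $(a-p,\,a'+p)$, where $a,a'>0$, $a\circ a'\ge\ones$, and
\begin{equation}\label{eq:point}
\|p\|_\infty\le\tfrac14,\qquad \|p\|^2\le\bar h/16,\qquad \gap(\bar y)\le m\mu .
\end{equation}
\end{defn}

\noindent A chord point may have negative entries. We now construct one, assuming that $h\le\bar h\le6m$.

\subsection{Step-size rule}
Each coordinate $i$ has a \emph{level} $j_i$ and a time $k_i$ at which it was last \emph{refreshed}. Level $j$ has the gain
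\[
g_j:=16(j+1)^22^j .
\]
Start with $z^0=p^0=0$ and $j_i=k_i=0$. For an integer $N$ chosen below, step $k=1,\dots,N$ is as follows.
\begin{enumerate}
\item Put $d^k:=d(z^{k-1})$ and $p^k:=p^{k-1}+d^k/N$.
\item Select some coordinates. Refresh each selected $i$ by setting $z_i\leftarrow z_i+g_{j_i}(p_i^k-p_i^{k_i})$ and then $k_i\leftarrow k$. If now $|z_i|\ge2^{j_i}$, increase $j_i$ by one. Call the resulting vector $z^k$.
\end{enumerate}
Levels never decrease. Step $k$ is \emph{admissible} if, just before its refreshes, every $i$ satisfies
\begin{equation}\label{eq:adm}
g_{j_i}(k-k_i)\le N/2,\qquad g_{j_i}\,|p_i^k-p_i^{k_i}|\le2^{j_i}.
\end{equation}
The growth of the gains keeps $p$ small. Each increase in level consumes part of a budget of size $h$, so few coordinates reach a high level.

\begin{lem}\label{lem:energy}
Suppose that steps $1,\dots,k$ are admissible, and let $D:=\frac1N\sum_{l\le k}\|d^l\|^2$. After step $k$:
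\begin{enumerate}[label=(\alph*)]
\item $\|p^k\|_\infty\le\frac14$, $\|p^k\|^2\le h/16$, and $D\le h$;
\item the number $n_j$ of coordinates of level at least $j$ is at most $400(j+1)^22^{-j}m$;
\item $\frac2N\sum_{l\le k}\langle d^l,z^{l-1}\rangle+D\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a coordinate $i$ with current level $j$. Let $\zeta_0=0$, and for $1\le r\le j$ let $\zeta_r$ be the value of $z_i$ on reaching level $r$. Let $\zeta_{j+1}:=z_i^k+g_j(p_i^k-p_i^{k_i})$ be the value that one more refresh would give. By~\eqref{eq:adm}, a refresh at level $r$ moves $z_i$ by at most $2^r$. By induction, $|z_i|<2^r$ while the level is $r$. Hence
\[
|\zeta_{r+1}|\le2^{r+1}\quad(r\le j),\qquad |\zeta_{r+1}|\ge2^r\quad(r<j).
\]
Put $w_r:=1/g_r-1/g_{r+1}$ for $r<j$ and $w_j:=1/g_j$. Then $1/(2g_r)\le w_r\le1/g_r$ and $\sum_rw_r=1/16$. Summation by parts gives
\[
p_i^k=\sum_{r=0}^j\frac{\zeta_{r+1}-\zeta_r}{g_r}=\sum_{r=0}^jw_r\zeta_{r+1},
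\qquad
E_i:=\sum_{r=0}^j\frac{\zeta_{r+1}^2-\zeta_r^2}{g_r}=\sum_{r=0}^jw_r\zeta_{r+1}^2 .
\]
Using Cauchy--Schwarz for the middle inequality, we obtain
\begin{equation}\label{eq:three}
|p_i^k|\le\frac18\sum_{r\ge0}\frac1{(r+1)^2}<\frac14,\qquad
16(p_i^k)^2\le E_i,\qquad
E_i\ge w_{r-1}\zeta_r^2\ge\frac{2^r}{64r^2}\quad(1\le r\le j).
\end{equation}

Split the steps $1,\dots,k$ into stretches that end at a refresh of $i$ or at $k$. On a stretch, $z_i^{l-1}$ has a constant value $\zeta$ and the gain has a constant value $g$. With $\Delta:=\frac1N\sum_ld_i^l$ summed over the stretch,
\[
\frac2N\sum_ld_i^lz_i^{l-1}=2\zeta\Delta=\frac{(\zeta+g\Delta)^2-\zeta^2}{g}-g\Delta^2 .
\]
The stretch has at most $N/(2g)$ steps, so $g\Delta^2\le\frac1{2N}\sum_l(d_i^l)^2$. Sum over stretches and coordinates. With $E:=\sum_iE_i\ge0$, this gives
\[
\frac2N\sum_{l\le k}\langle d^l,z^{l-1}\rangle\ge E-\frac D2,
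\]
which proves (c). Summing Lemma~\ref{lem:chord}(b) over the steps then yields $2\langle p^k,\hat z\rangle\ge E+D/2$.

On the other hand, $\hat z_i^2=h_i+h_i^2/4$, so $|\hat z_i|\le\sqrt{h_i}+h_i/2$. By~\eqref{eq:three},
\[
2\langle p^k,\hat z\rangle\le2\|p^k\|\sqrt h+\frac h4\le8\|p^k\|^2+\frac{3h}8\le\frac E2+\frac{3h}8 .
\]
Therefore $E+D\le h$. With~\eqref{eq:three} and $h\le6m$, this proves (a) and (b).
\end{proof}

\subsection{Refresh rule}
Let $J$ be the least positive integer with $2^J>400(J+1)^2m$, and let $N$ be the least power of two with $N\ge2^{J+7}J^3$. Put
\[
L:=1+\log_2N,\qquad \delta:=\frac1{64LJ^2}.
\]
Then $N=\tO(m)$, while $J$, $L$ and $1/\delta$ are $\tO(1)$. A \emph{window} is a set of steps $I=(k-2^\ell,k]$ with $\ell\ge0$ and $2^\ell$ dividing $k$. Its \emph{increment} is $\Delta_I:=p^k-p^{k-2^\ell}$. There are fewer than $2N$ windows, of $L$ different lengths. At step $k$ we select coordinate $i$ if
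\begin{enumerate}[label=(R\arabic*)]
\item $k-k_i=\lfloor N/(2g_{j_i})\rfloor$, or
\item $|(\Delta_I)_i|\ge\delta$ for some window $I$ that ends at $k$.
\end{enumerate}
This completes the definition of the process, which is deterministic. Below, square brackets containing index sets denote subvectors and submatrices.

\begin{thm}\label{thm:process}
Suppose that $h\le\bar h\le6m$. Let $\bar z$ and $\bar\phi$ be the averages of $z^k$ and $\phi(z^k)$ over $0\le k<N$, and let $p:=R\bar\phi+q-\bar z$.
\begin{enumerate}[label=(\alph*)]
\item The pair with scaled form $(\bar\phi-\bar z-p,\ \bar\phi+\bar z+p)$ is a chord point.
\item Given $r$ disjoint sets $\nu$ of coordinates, there are $\tO(\sqrt{rm})$ pairs $(I,\nu)$ with $\|\Delta_I[\nu]\|\ge\delta/2$.
\item The total number of refreshes is $\tO(m)$.
\end{enumerate}
\end{thm}
\begin{proof}
We first show by induction that every step is admissible. Suppose the steps before $k$ are. By Lemma~\ref{lem:energy}(b), all levels are below $J$. Thus $N/(2g_{j_i})\ge1$, and (R1) enforces the first condition in~\eqref{eq:adm}. Moreover,
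\[
\|z^{k-1}\|_1\le\sum_{j<J}2^jn_j\le400J^3m\le J2^J,\qquad \|\hat z\|_1\le m+h/2\le J2^J .
\]
Lemma~\ref{lem:chord}(b) gives $\|d^k\|/N\le1/(32J^2)$. The steps $(k_i,k-1]$ split into at most $2L$ windows. Coordinate $i$ was not selected at the end of any of them, so
\[
|p_i^k-p_i^{k_i}|\le2L\delta+\frac1{32J^2}=\frac1{16J^2}\le\frac{2^{j_i}}{g_{j_i}}.
\]
Hence step $k$ is admissible.

(a) We have $p=p^N$, and the pair is the average of the pairs of Lemma~\ref{lem:chord}(a) at $z^0,\dots,z^{N-1}$. It lies in $\cS$. Its gap is at most $m\mu$ by convexity and Lemma~\ref{lem:energy}(c). Jensen's inequality gives $\bar\phi\ge\phi(\bar z)$, so $a=\bar\phi-\bar z$ and $a'=\bar\phi+\bar z$ are positive and $a\circ a'\ge\ones$. The bounds on $p$ are in Lemma~\ref{lem:energy}(a).

(b) Let $D_\nu:=\frac1N\sum_{k\le N}\|d^k[\nu]\|^2$. Windows of equal length are disjoint, so
\[
\sum_\nu\sum_I\|\Delta_I[\nu]\|\le\frac LN\sum_\nu\sum_k\|d^k[\nu]\|\le L\sum_\nu\sqrt{D_\nu}\le L\sqrt{rh}.
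\]
At most $2L\sqrt{6rm}/\delta$ terms on the left can reach $\delta/2$.

(c) Part (b), applied to singletons, counts the refreshes due to (R2). Rule (R1) selects a coordinate at most $4g_j$ times while its level is $j$. Finally, $\sum_{j<J}4g_jn_j=O(J^5m)$.
\end{proof}

\section{Sparse implementation}\label{sec:sparse}
We cannot afford to write down $R$, or $p^k$ at every step. This section stores $R$ in compressed form and uses that form to find the coordinates selected by (R2).

\subsection{Hierarchical form}
We first arrange the problem in a chain of stages. This is done once, since it depends only on the sparsity pattern.

\begin{lem}\label{lem:stages}
In $\tO((m+n)\tau)$ operations one can find powers of two $\kappa=\tO(\tau)$ and $T$ with $T\kappa=\tO(m+n)$, sets of variables $X_1,\dots,X_T$, and a partition $G_1,\dots,G_T$ of the rows of $A$, with these properties. All the sets have size at most $\kappa$. The sets $X_r$ that contain a given variable form a nonempty consecutive run. Adjacent variables share some $X_r$. The rows in $G_r$ are supported on $X_r$.
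\end{lem}
\begin{proof}
We use the standard conversion to a path decomposition. Take a centroid decomposition of the tree of bags, add to each bag the bags of its centroid ancestors, and list the results in preorder. The new bags have size at most $\kappa':=\lceil\tau(1+\log_2n)\rceil$. Each variable occurs exactly in the bags of one centroid subtree, and these are consecutive.

Attach each variable to its first bag. The support of a row is a clique, so it lies in the latest bag to which one of its variables is attached. Attach the row there, and attach zero rows anywhere. Sort these $m+n$ items by bag and cut the list into pieces of $\kappa'$ items, the last possibly shorter.

Let $G_r$ consist of the rows in piece $r$. Let $X_r$ be the union of all bags from that of its first item to that of its last. A variable in $X_r$ lies in one of these two end bags or is an item of the piece, so $|X_r|\le3\kappa'$. Two adjacent variables both lie in the later of their first bags, so they share some $X_r$. Round $3\kappa'$ up to a power of two $\kappa$, and append empty stages until their number is a power of two.
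\end{proof}

Order the rows by stage and pad each $G_r$ to size $\kappa$ with dummy indices, on which $R$ and all vectors vanish. There are now $M:=T\kappa$ indices. The dyadic intervals of $\{1,\dots,M\}$ are the \emph{nodes} of a binary tree, and $\nu'$ denotes the sibling of a node $\nu$.

\begin{defn}
A \emph{hierarchical form} of $R$ consists of the blocks $R[G_r,G_r]$ and, for each non-root node $\nu$, a factorization $R[\nu,\nu']=U_\nu V_\nu^T$ in which both factors have at most $\kappa$ columns.
\end{defn}

\begin{lem}\label{lem:form}
In $\tO(M\kappa^{\omega-1})$ operations one can solve a linear system with matrix $H$ and compute a hierarchical form of $R$.
\end{lem}
\begin{proof}
Put $B_r:=B[G_r,X_r]$, $Z_r:=X_r\cap X_{r+1}$ and $\Sigma:=H^{-1}$. Assemble $H$ from $W$ and the $T$ products $B_r^TB_r$. Write $X_{\le r}$ and $X_{\ge r}$ for the unions of the corresponding sets. By Lemma~\ref{lem:stages}, $X_{\le r}\cap X_{\ge r+1}=Z_r$, and $H$ has no entry joining $X_{\le r}\setminus Z_r$ to $X_{\ge r+1}\setminus Z_r$.

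\emph{Diagonal blocks.} Let $S_r$ be the Schur complement of $H[X_{\le r},X_{\le r}]$ onto $X_r$. Then $S_{r+1}$ is $H[X_{r+1},X_{r+1}]$ with its $Z_r\times Z_r$ block replaced by the Schur complement of $S_r$ onto $Z_r$. This sweep costs $O(T\kappa^\omega)$. It is block Gaussian elimination on $H$, so it also solves linear systems. The reverse sweep gives the Schur complement $S_r'$ of $H[X_{\ge r},X_{\ge r}]$ onto $X_r$. The variables eliminated on the two sides of $X_r$ are not adjacent, so
\[
\Sigma[X_r,X_r]=(S_r+S_r'-H[X_r,X_r])^{-1}.
\]
This gives $R[G_r,G_r]=I-2B_r\Sigma[X_r,X_r]B_r^T$. For nodes with $|\nu|<\kappa$, take $U_\nu=R[\nu,\nu']$ and $V_\nu=I$.

\emph{Other blocks.} For $P\subseteq X_{\le r}$ and $Q\subseteq X_{\ge r+1}$ we claim that
\begin{equation}\label{eq:markov}
\Sigma[Q,P]=\Sigma[Q,Z_r]\,\Sigma[Z_r,Z_r]^{-1}\,\Sigma[Z_r,P],
\end{equation}
where the right side is zero if $Z_r$ is empty. Let $Q_0:=X_{\ge r+1}\setminus Z_r$. For $j\in X_{\le r}$, the rows $Q_0$ of $H\Sigma=I$ read
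\[
H[Q_0,Q_0]\,\Sigma[Q_0,j]+H[Q_0,Z_r]\,\Sigma[Z_r,j]=0 .
\]
Thus $\Sigma[Q,j]$ is the image of $\Sigma[Z_r,j]$ under a linear map that does not depend on $j$. The columns $j\in Z_r$ identify this map, which proves~\eqref{eq:markov}.

Now let $\nu,\nu'$ be siblings of size at least $\kappa$ that meet between stages $r$ and $r+1$. The matrices $\Sigma[X_l,Z_r]$ are known for $l=r$ and $l=r+1$. Moving outward, \eqref{eq:markov} or its transpose gives each further one from its neighbor in $O(\kappa^\omega)$ operations. Let $C$ have the block rows $B_l\Sigma[X_l,Z_r]$ for the stages $l$ in $\nu\cup\nu'$. By~\eqref{eq:markov},
\[
R[\nu,\nu']=-2\,C[\nu]\,\Sigma[Z_r,Z_r]^{-1}\,C[\nu']^T .
\]
This is the required factorization. Each depth of the tree costs $O(T\kappa^\omega)$.
\end{proof}

\subsection{Maintaining products}
The next lemma maintains a product with $R$ under changes to single entries.

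\begin{lem}\label{lem:ds}
Let $R$ be in hierarchical form, and let $\Phi$ have $M$ columns and $\tO(1)$ rows. Write $\Phi_\nu$ for its columns in $\nu$. Let $Y=F+RF'$ with $F,F'\in\R^{M\times2}$. After $\tO(M\kappa^{\omega-1})$ operations of preprocessing, one can:
\begin{enumerate}[label=(\alph*)]
\item change an entry of $F$ or $F'$, or read a row of $Y$, in $\tO(\kappa)$ operations;
\item compute $\Phi_\nu Y[\nu]$ for any node $\nu$ in $\tO(\kappa)$ operations;
\item compute $Y[\nu]^TY[\nu]$ for any node with $|\nu|\ge\kappa$ in $\tO(\kappa^2)$ operations, and for the root in $O(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $K_\nu:=F[\nu]+R[\nu,\nu]F'[\nu]$ and, for non-root $\nu$, let $w_\nu:=V_\nu^TF'[\nu']$. As $\alpha$ ranges over the non-root nodes containing $\nu$, place the matrices $U_\alpha[\nu]$ side by side to form $\hat U_\nu$, and stack the $w_\alpha$ to form $\hat w_\nu$. The siblings $\alpha'$ partition the complement of $\nu$, so
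\begin{equation}\label{eq:split}
Y[\nu]=K_\nu+\hat U_\nu\hat w_\nu .
\end{equation}
The matrix $\hat U_\nu$ has $\tO(\kappa)$ columns. We store:
\begin{itemize}
\item $w_\nu$ and $\Phi_\nu K_\nu$ for all nodes;
\item $\hat U_\nu^TK_\nu$, $U_\nu^TU_\nu w_\nu$ and $K_\nu^TK_\nu$ when $|\nu|\ge\kappa$;
\item $K_\nu$ itself when $|\nu|=\kappa$.
\end{itemize}
At the root, the items involving $U$ or $w$ are absent.

\emph{Preprocessing.} The hierarchical form multiplies $R[\nu,\nu]$ by a vector in $\tO(|\nu|\kappa)$ operations. Within this bound we compute $\Phi_\nu R[\nu,\nu]$, $\Phi_\nu\hat U_\nu$ and the initial stored values. For $|\nu|\ge\kappa$ we also compute $\hat U_\nu^TR[\nu,\nu]$, $\hat U_\nu^T\hat U_\nu$ and $U_\nu^TU_\nu V_\nu^T$. For the first of these, split $R[\nu,\nu]$ into the blocks $R[G_r,G_r]$ and the factored blocks of size at least $\kappa$. All three then take $\tO(|\nu|/\kappa)$ products of $\kappa\times\kappa$ matrices. Since $\sum_\nu|\nu|=\tO(M)$, the total is as claimed.

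\emph{Changes.} A change in row $i$ affects only the nodes containing $i$ and their siblings. Apart from $K_\nu^TK_\nu$, each stored quantity changes by a multiple of one column of a known matrix, and this column has length $\tO(\kappa)$. We recompute the affected $K_\nu^TK_\nu$ from the bottom up. For $|\nu|=\kappa$ this is direct. For larger $\nu$,
\[
K_\nu^TK_\nu=\sum_{\beta\text{ child of }\nu}(K_\beta+U_\beta w_\beta)^T(K_\beta+U_\beta w_\beta).
\]
Each term of the expansion follows from stored quantities in $O(\kappa)$ operations.

\emph{Queries.} For a singleton $\nu$, \eqref{eq:split} gives a row of $Y$. Multiplying~\eqref{eq:split} by $\Phi_\nu$ gives (b). Expanding its Gram matrix gives (c). At the root, $Y=K_\nu$.
\end{proof}

\subsection{Cost of a chord point}
\begin{thm}\label{thm:cost}
Suppose that $h_\mu(v)\le\bar h\le6m$. A chord point for $(\cS,v,\mu,\bar h)$ can be computed
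\begin{enumerate}[label=(\alph*)]
\item in $\tO((m+n)\tau^{\omega-1})$ expected operations, by a randomized algorithm whose output is always correct;
\item in $\tO((m+n)\tau^{\max(\omega-1,\,3/2)})$ operations, deterministically.
\end{enumerate}
\end{thm}
\begin{proof}
Compute $q$, $d^1$ and a hierarchical form by Lemma~\ref{lem:form}. We simulate the process of Theorem~\ref{thm:process}. A refresh $f$ of coordinate $i$, at step $k_f$, changes the chord direction by a known linear combination $c_f$ of the $i$th unit vector and the $i$th column of $R$. For $I=(k-2^\ell,k]$,
\[
Np^k=kd^1+\sum_{f:\,k_f<k}(k-k_f)c_f,\qquad
N\Delta_I=2^\ell d^1+\sum_{f:\,k_f<k}\min(k-k_f,2^\ell)\,c_f .
\]
Each right side has the form $Y\binom1k$ with $Y=F+RF'$. A refresh alters $O(1)$ entries of $F$ and $F'$ when it occurs, and again $2^\ell$ steps later in the second case. We keep one copy of the structure of Lemma~\ref{lem:ds} for $p^k$ and one for each window length.

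By Theorem~\ref{thm:process}(c), maintaining these copies and performing the refreshes costs $\tO(m\kappa)$. A priority queue handles (R1) and the delayed changes. The list of refreshes determines $\bar z$ and $\bar\phi$ in $\tO(m)$ operations. It remains to find, for each window $I$, the entries of $\Delta_I$ of magnitude at least $\delta$.

(a) Let $\Phi$ have $O(\log(NM))$ rows of independent, suitably scaled random signs. There are fewer than $4NM$ vectors $\Delta_I[\nu]$. They are defined by the exact process and do not depend on $\Phi$. By the Johnson--Lindenstrauss lemma~\cite{Ach}, with probability at least $1/2$ they all satisfy
\begin{equation}\label{eq:jl}
\tfrac12\|\Delta_I[\nu]\|^2\le\|\Phi_\nu\Delta_I[\nu]\|^2\le2\|\Delta_I[\nu]\|^2 .
\end{equation}
For each window, search the tree from the root. \emph{Expand} a visited node if $\|\Phi_\nu\Delta_I[\nu]\|^2\ge\delta^2/2$. This means visiting its children or, for a singleton, reading the entry and testing (R2) exactly.

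Under~\eqref{eq:jl} the search misses no entry of magnitude at least $\delta$. By induction on $k$, the simulation then agrees with the exact process. Also, every expanded node has $\|\Delta_I[\nu]\|\ge\delta/2$. Theorem~\ref{thm:process}(b), applied at each depth with $r\le M$, bounds the number of expansions by $\tO(M)$. Together with the fewer than $2N$ visits to the root, the searches cost $\tO(M\kappa)$.

Abandon an attempt if it exceeds these operation bounds or if a level reaches $J$. Otherwise, form the pair of Theorem~\ref{thm:process}(a) from the computed averages and check~\eqref{eq:point}. The other conditions of Definition~\ref{def:point} hold for the averages of any sequence $z^k$. On failure, draw a new $\Phi$. The expected number of attempts is at most two.

(b) Use Lemma~\ref{lem:ds}(c) and expand a node if $\|\Delta_I[\nu]\|\ge\delta$. To expand a node of size $\kappa$, read all of its entries. A visit to the root costs $O(1)$, and an expansion costs $\tO(\kappa^2)$. Each depth now has at most $T$ nodes, so Theorem~\ref{thm:process}(b) allows only $\tO(\sqrt{Tm})$ expansions. The searches cost $\tO(\kappa^2\sqrt{Tm})=\tO(M\kappa^{3/2})$.
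\end{proof}

\section{Algorithm}\label{sec:alg}
The algorithm takes a starting point $v_0$, a target $\mu$, an accuracy $\epsilon$, and a number $\Gamma$ with
\begin{equation}\label{eq:Gamma}
h_\mu(v_0)+2m\le\Gamma m .
\end{equation}
Necessarily $\Gamma\ge2$. Define
\[
y^0:=\sqrt\mu\,(e^{-v_0},e^{v_0}),\qquad \cS_t:=\cS+ty^0,\qquad \sigma(t):=\mu(1+\Gamma t+t^2).
\]
Write $y^0=(s^0,\lambda^0)$. For $t\ge0$, the set $\cS_t$ belongs to the QP with data $(A,W,b+ts^0,c+tA^T\lambda^0)$. This QP satisfies Assumption~\ref{ass} and has the same sparsity, so all earlier results apply to it. For a positive pair $y=(s,\lambda)$, let
\[
v(y):=\tfrac12\log(\lambda/s),\qquad \rho(y,\sigma):=\sqrt{s\circ\lambda/\sigma}.
\]
Figure~\ref{fig} states the algorithm. There, {\tt chord} returns a chord point by Theorem~\ref{thm:cost}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Procedure} {\tt chordstep}$(v_0,\mu,\Gamma,\epsilon)$
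\begin{enumerate}[itemsep=1pt]
\item $t\leftarrow2\Gamma m$, \ $d\leftarrow d(v_0,\mu)$, \ $y\leftarrow\sqrt\mu\,\big(e^{-v_0}\circ(\ones-d),\ e^{v_0}\circ(\ones+d)\big)+ty^0$.
\item While $t>1/(28\Gamma m^2)$:\\
\hspace*{1.5em}$y\leftarrow\frac12\big(y+{\tt chord}(\cS_{0.9t},v(y),\sigma(t),6m)\big)$, \ $t\leftarrow0.95t$.
\item $y\leftarrow y-ty^0$, \ $\bar h\leftarrow6m$.
\item While $\bar h>1/2$:\\
\hspace*{1.5em}$y\leftarrow\frac12\big(y+{\tt chord}(\cS,v(y),\mu,\bar h)\big)$, \ $\bar h\leftarrow\frac34\bar h$.
\item $v\leftarrow v(y)$. Repeat $\lceil\log_2\log_2\epsilon^{-2}\rceil$ times: $v\leftarrow v+d(v,\mu)$. Return $v$.
\end{enumerate}
\end{minipage}}
\caption{Lines 1--3 find a positive pair in $\cS$ with gap $O(m\mu)$. Line 4 moves it into the region where Newton's method converges quadratically.}\label{fig}
\end{figure}

Both loops rest on one lemma.

\begin{lem}\label{lem:mix}
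Let $y$ be a positive pair with $\rho:=\rho(y,\sigma)\ge\frac12\ones$. Fix $t\ge0$.
\begin{enumerate}[label=(\alph*)]
\item Let $y'$ be the $\sigma$-center of $\cS_t$, and let $h_i$ be the terms of the divergence of $v(y)$ from $v(y')$. Then $[y,y']=\sigma\sum_i\rho_i(h_i+2)$.
\item Let $\bar y$ be a chord point for $(\cS_t,v(y),\sigma,\bar h)$, with vector $p$. Then $y^+:=\frac12(y+\bar y)$ is positive, and
\[
\rho(y^+,\sigma)_i\ge\tfrac12\Big(1+\sqrt{\rho_i^2-p_i^2}\Big)\ge\tfrac23 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
At $(v(y),\sigma)$, the scaled form of $y$ is $(\rho,\rho)$. That of $y'$ is $(e^{-u},e^u)$ with $u=v(y')-v(y)$. This gives (a). The scaled form of $y^+$ is $\frac12((\rho-p)+a,\ (\rho+p)+a')$, and all four summands are positive. Cauchy--Schwarz and $a\circ a'\ge\ones$ give the first inequality in (b). The second follows from $\rho_i^2-p_i^2\ge3/16$.
\end{proof}

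\subsection{Reaching the target gap}
\begin{lem}\label{lem:one}
Each call to {\tt chord} in line 2 has divergence at most $6m$. After line 3, $y$ is a positive pair in $\cS$, and $\rho=\rho(y,\mu)$ satisfies $\rho\ge\frac12\ones$ and $\|\rho-\ones\|^2\le3m$.
\end{lem}
\begin{proof}
Let $\hat y$ be the $\mu$-center of $\cS$. Condition~\eqref{eq:Gamma} says that $[y^0,\hat y]\le\Gamma m\mu$, so $\gap(\hat y+t'y^0)\le m\sigma(t')$ for all $t'\ge0$. By~\eqref{eq:mono}, every positive $y'\in\cS_{t'}$ satisfies
\begin{equation}\label{eq:star}
[y',\hat y]+t'[y',y^0]\le\gap(y')+m\sigma(t'),
\end{equation}
and both terms on the left are nonnegative. We show that line 2 maintains
\begin{equation}\label{eq:inv}
y\in\cS_t,\qquad y>0,\qquad \rho(y,\sigma(t))\ge\tfrac23\ones,\qquad \gap(y)\le2m\sigma(t).
\end{equation}

\emph{Initialization.} Lemma~\ref{lem:chord} at $z=0$ gives $y\in\cS_t$ and $\|d\|\le2\|\hat z\|_1\le\Gamma m=t/2$. So $y>0$, and $s_i\lambda_i=\mu((1+t)^2-d_i^2)$ lies between $\frac34\mu(1+t)^2$ and $\mu(1+t)^2$. Since $2\le\Gamma\le t/2$, the number $\sigma(t)$ lies between $\mu(1+t)^2$ and $\frac32\mu(1+t)^2$. Thus $\frac12\le\rho_i^2\le1$, which gives~\eqref{eq:inv}.

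\emph{Divergence.} Assume~\eqref{eq:inv} and write $\sigma=\sigma(t)$. Note that $\gap(ty^0)\le m\sigma$. Let $y'$ be the $\sigma$-center of $\cS_{0.9t}$. By~\eqref{eq:star}, $0.9t[y',y^0]\le2m\sigma$. Hence the pair $y'+0.1ty^0\in\cS_t$ has gap at most $(1+\frac29+0.01)m\sigma\le2m\sigma$. By~\eqref{eq:mono},
\[
[y,y']\le[y,\,y'+0.1ty^0]\le4m\sigma .
\]
Lemma~\ref{lem:mix}(a) now gives $\frac23(h+2m)\le4m$, so the divergence $h$ is at most $4m$.

\emph{Update.} Let $\bar y$ be the chord point and $y^+=\frac12(y+\bar y)\in\cS_{0.95t}$. Positivity and the bound on $\rho$ follow from Lemma~\ref{lem:mix}(b), because $\sigma(0.95t)\le\sigma$. The pairs $y-0.1ty^0$ and $\bar y$ lie in $\cS_{0.9t}$, with gaps at most $2.01m\sigma$ and $m\sigma$. By convexity, their midpoint $y^+-0.05ty^0$ has gap at most $1.505m\sigma$. Expanding this gap and applying~\eqref{eq:star} to $y^+$ gives
\[
\gap(y^+)\le1.505m\sigma+0.05t[y^+,y^0]\le1.505m\sigma+\tfrac1{19}\big(\gap(y^+)+m\sigma\big).
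\]
So $\gap(y^+)\le1.7m\sigma$. Since $\sigma(0.95t)\ge0.9\sigma$, the invariant~\eqref{eq:inv} is restored.

\emph{Exit.} By~\eqref{eq:star}, $[y,\hat y]\le3m\sigma$. Each term of this sum is nonnegative and $s_i\lambda_i\ge\frac49\sigma$, so $\hat y\le7m\,y$ entrywise. In the same way, $[y^0,\hat y]\le\Gamma m\mu$ gives $y^0\le\Gamma m\,\hat y$. On exit, therefore, $ty^0\le y/4$, and also $\mu\le\sigma\le\frac32\mu$. The pair $y-ty^0\in\cS$ lies between $\frac34y$ and $y$. Relative to $\mu$, it has $\rho\ge\frac12\ones$ and $\|\rho\|^2\le3m$. Finally, $\|\rho-\ones\|^2=\|\rho\|^2-2\sum_i\rho_i+m\le3m$.
\end{proof}

\subsection{Centering}
\begin{lem}\label{lem:two}
Before and after each pass through line 4, $y$ is a positive pair in $\cS$, and $\rho=\rho(y,\mu)$ satisfies
\[
\rho\ge\tfrac12\ones,\qquad h_\mu(v(y))\le2\|\rho-\ones\|^2\le\bar h .
\]
\end{lem}
\begin{proof}
For a positive $y\in\cS$ with $\rho\ge\frac12\ones$, Lemma~\ref{lem:mix}(a) and~\eqref{eq:mono} give $\sum_i\rho_i(h_i+2)\le\|\rho\|^2+m$. That is, $\sum_i\rho_ih_i\le\|\rho-\ones\|^2$, so $h_\mu(v(y))\le2\|\rho-\ones\|^2$.

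The other claims hold initially by Lemma~\ref{lem:one}. Suppose they hold before a pass. Then the call to {\tt chord} is valid. By Lemma~\ref{lem:mix}(b), the new pair is positive and has $\rho^+\ge\frac12\ones$. Convexity of the gap gives $\|\rho^+\|^2\le\frac12(\|\rho\|^2+m)$. Combining this with the lower bound on $\rho_i^+$ in Lemma~\ref{lem:mix}(b),
\[
\|\rho^+-\ones\|^2\le\frac12\|\rho-\ones\|^2+\sum_i\Big(\rho_i-\sqrt{\rho_i^2-p_i^2}\Big)
\le\frac{\bar h}4+\sum_i\frac{p_i^2}{\rho_i}\le\frac{3\bar h}8 .
\]
This is half of the new value of $\bar h$.
\end{proof}

\subsection{Complexity}
An \emph{iteration} of {\tt chordstep} is a pass through one of its loops or the computation of a Newton direction.

\begin{thm}\label{thm:main}
Let $v_0\in\R^m$, $\mu>0$ and $\Gamma$ satisfy~\eqref{eq:Gamma}, and let $0<\epsilon\le\frac14$. Then {\tt chordstep} has the following properties.
\begin{enumerate}[label=(\alph*)]
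\item It performs $O(\log(\Gamma m)+\log\log(1/\epsilon))$ iterations.
\item Each iteration takes $\tO((m+n)\tau^{\omega-1})$ expected operations. In the deterministic version, each takes $\tO((m+n)\tau^{\max(\omega-1,\,3/2)})$.
\item The output always satisfies $\|v-\hat v(\mu)\|\le\epsilon$. One more Newton system yields an exactly primal-dual feasible triple $(x,s,\lambda)$ with duality gap at most $m\mu$.
\end{enumerate}
If $v_0=\hat v(\mu_0)$ and $\mu=\mu_f\le\mu_0/2$, one may take $\Gamma=2\sqrt{\mu_0/\mu_f}$. For fixed $\epsilon$, the expected total cost is then
\[
\tO\Big((m+n)\,\tau^{\omega-1}\log\frac{\mu_0}{\mu_f}\Big).
\]
\end{thm}
\begin{proof}
Part (a) is read from Figure~\ref{fig}. By Lemmas~\ref{lem:one} and~\ref{lem:two}, every call to {\tt chord} meets the hypothesis of Theorem~\ref{thm:cost}. Lemma~\ref{lem:form} bounds the cost of a Newton direction. This proves (b).

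Line 5 starts with $h_\mu(v)\le\frac12$. From such a point, $i$ full Newton steps give $h_\mu(v)\le2^{-2^i}$~\cite[Theorem 2.4]{P}. The output thus has $\|v-\hat v(\mu)\|^2\le h_\mu(v)\le\epsilon^2$. Its Newton direction satisfies $\|d\|\le2\|\hat z\|\le2\sqrt{h+h^2/4}<1$, by Lemma~\ref{lem:chord}(b) and $h\le1/16$. By Lemma~\ref{lem:chord}(a), the pair with scaled form $(\ones-d,\ones+d)$ is then a positive pair in $\cS$ with gap at most $m\mu$. The same linear system supplies $x$. This proves (c).

Finally, \eqref{eq:mono} applied to the centers at $\mu_0$ and $\mu_f$ gives $\sqrt{\mu_0\mu_f}\,(h_{\mu_f}(v_0)+2m)\le m(\mu_0+\mu_f)$. Hence the stated $\Gamma$ satisfies~\eqref{eq:Gamma}.
\end{proof}

\section{Comparison with earlier bounds}\label{sec:compare}
Earlier treewidth bounds are stated for LPs in terms of inner and outer radii, without a centered starting point. Theorem~\ref{thm:main} applies in that setting too. We scale the cost vector and the outer radius to be at most one.

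\begin{cor}\label{cor:lp}
Consider $\min\{b^T\lambda: A^T\lambda=c,\ \lambda\ge0\}$, where $A$ has full column rank and $\|b\|\le1$. Suppose that every feasible point has norm at most one, and that some feasible point has all entries at least a known $r>0$. For $0<\varepsilon\le\frac12$, a feasible point within $\varepsilon$ of the optimal value can be found in
\[
\tO\big(m\tau^{\omega-1}\log(1/(r\varepsilon))\big)
\]
expected operations. The same bound holds deterministically with $\tau^{\max(\omega-1,\,3/2)}$ in place of $\tau^{\omega-1}$.
\end{cor}
\begin{proof}
This LP is the dual of~\eqref{qp} with $W=0$, and $n\le m$. Its feasible set is bounded, so Gordan's theorem gives an $x$ with $Ax>0$. A large multiple of $x$ and a feasible $\lambda^\circ\ge r\ones$ verify Assumption~\ref{ass}.

Let $\mu=\varepsilon/m$ and let $(\hat s,\hat\lambda)$ be the $\mu$-center. Then $\|\hat\lambda\|_1\le\sqrt m$ and
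\[
r\|\hat s\|_1\le\langle\hat s,\lambda^\circ\rangle=m\mu+b^T(\lambda^\circ-\hat\lambda)\le3 .
\]
Since $h_\mu(0)+2m=(\|\hat s\|_1+\|\hat\lambda\|_1)/\sqrt\mu$, condition~\eqref{eq:Gamma} holds for $v_0=0$ and $\Gamma=4/(r\sqrt\varepsilon)$. Apply Theorem~\ref{thm:main} with $\epsilon=\frac14$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Class & Operations per digit & Randomized\\
\midrule
Permenter~\cite{P}, with block elimination & QP & $m^{3/2}\tau^{\omega-1}$ & no\\
Dong, Lee and Ye~\cite{DLY} & LP & $m\tau^2$ & yes\\
Gu and Song~\cite{GS} & LP & $m\tau^{(\omega+1)/2}$ & yes\\
Jiang, Kyng and Z\"ocklein~\cite{JKZ} & LP & $m^{\omega}$ & yes\\
\midrule
Theorem~\ref{thm:main} & QP & $m\tau^{\omega-1}$ & yes\\
Theorem~\ref{thm:main} & QP & $m\tau^{3/2}$ & no\\
\bottomrule
\end{tabular}
\caption{Bounds for $n\le m$ and $\omega\le5/2$, omitting subpolynomial factors.}\label{tab}
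\end{table}

Table~\ref{tab} collects the bounds. With $\omega=2.372$, the exponent of $\tau$ falls from $1.686$ to $1.372$. The deterministic exponent $3/2$ is also below the earlier randomized one. At $\tau=n=\Theta(m)$, the theorem gives the bound of~\cite{JKZ} for quadratic objectives. Some bounds for narrower families of LPs remain smaller in part of their range, such as those for very tall dense matrices~\cite{BLL} and for graphs whose separators shrink recursively~\cite{DGLSY}.

A natural barrier stands in the way of lowering the exponent $\omega-1$. When the only constraint is $0^Tx+1\ge0$, the triple in Theorem~\ref{thm:main}(c) solves $Wx=-c$. A smaller exponent would therefore solve batches of unrelated positive definite $\tau\times\tau$ systems in fewer than $\tau^\omega$ operations per system. Our results count arithmetic operations. We have not optimized the constants or logarithmic factors, and we make no claim about bit complexity or practical speed.

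\end{document}
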